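\documentclass[10pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\flog}[1]{\log^{[#1]}}

\title[Tracking Hidden Regimes without Tuning]{Tracking Hidden Regimes without Tuning:\\ A Fractional-Logarithm Law for Additive Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sliding windows, exponential averages and linear recurrent memories with a linear readout estimate a hidden regime by adding up functions of single past observations. Their memory is usually matched to the switch rate \(\varepsilon\). We ask what one such additive decoder can achieve at all small switch rates at once. For a two-state Markov chain with distinct emission laws and finite Kullback--Leibler divergences, the answer is a fractional iterate \(\flog{\theta}\) of the logarithm. There is an explicit \(\theta^\star\in(0,3/10)\) such that, for each \(\theta<\theta^\star\), a fixed weighted vote has error \(O(\varepsilon\flog{\theta}(1/\varepsilon))\). For \(\theta>\theta^\star\), no additive decoder chosen independently of \(\varepsilon\) has this error, even if its features and weights vary with time. An error \(\varepsilon^{1-o(1)}\) therefore needs no tuning, whereas \(O(\varepsilon\log^c(1/\varepsilon))\) is out of reach for every \(c\). For symmetric switching and mirror-image laws at total variation distance \(d\), the order \(\theta^\star\) solves \(\min_{b>0}\{b^\theta+(1+1/d)/b\}=2\). If the decoder must be a weighted average of the raw observations, then under symmetric switching and Gaussian noise of common variance the critical error is \(\varepsilon^{3/4}\). For more regimes, under nondegeneracy conditions, we confine the critical error between two fractional iterates. Finally, for two regimes we find the critical order of the number of mistakes that a fixed convolution makes on long sequences with one switch.
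\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a hidden regime switches with a small probability of order \(\varepsilon\) per step and is observed through noise. The Bayes filter then misidentifies it with probability of order \(\varepsilon\log(1/\varepsilon)\) \cite{KZ}. Much simpler rules reach the same order. Exponentially discounted log-likelihoods do so \cite{Khammassi,Zhao}, and Pambukyan and Nersisyan \cite{PN} found the exact constant for a sliding window. For symmetric switching and Gaussian noise they also gave weights that match the Bayes filter to first order. Each of these rules has a memory length that is set from \(\varepsilon\). If that length is frozen, the noise leaves an error that does not vanish as switches become rare. This paper determines what happens when the rule has to be chosen once, without knowing the switch rate.

It may seem that every fixed rule must have such an error floor. Weights that are not summable escape it, and the following heuristic explains how. Consider symmetric switching, let \(W(n)\) be the weight of the \(n\) latest observations, and let \(T\approx1/\varepsilon\) be a typical sojourn. Observations much older than \(T\) come from both regimes and cancel. The rule therefore acts like a window of total weight \(W(T)\), and the environment itself sets the length. A switch is recognized once the new regime holds half of that weight, so \(W\) should grow slowly, but it must grow fast enough to overcome the noise. Gaussian noise requires \(W(T)\gtrsim\sqrt{\log T}\), and half of the weight is then reached after about \(T^{1/4}\) steps.

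Bounded features do better. At age \(k\) of the current regime, the noise events that matter have probability about \(1/k\), and they corrupt about \(\log k\) of the latest observations. For emission laws at total variation distance \(d\), this leads to the condition
\begin{equation}
2W(k)\ \ge\ W(T)+\Bigl(1+\frac1d\Bigr)W(\log k).
\label{eq:heuristic}
\end{equation}
In a coordinate in which the logarithm is a unit shift, \eqref{eq:heuristic} becomes a linear inequality with constant coefficients. The smallest sustainable delay \(k\) is obtained from \(T\) by a fraction of that shift. We prove that this describes the best of all additive decoders.

\subsection{Main results}

A decoder is \emph{additive} if it compares sums of arbitrary functions of single observations, and \emph{untuned} if these functions do not depend on \(\varepsilon\). We write \(\flog{\theta}\) for an iterate of the logarithm of order \(\theta\), so that, for example, applying \(\flog{1/4}\) four times gives \(\log\). For \(0<\theta<1\) it grows faster than every power of \(\log x\) and more slowly than every power of \(x\).

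\emph{Weighted averages} (Section~\ref{sec:gauss}). For two Markov regimes with stationary law \(\pi\) and Gaussian noise of common variance, one explicit sequence of nearly hyperbolic weights has error \(O(\varepsilon^\nu)\) for every \(\nu<1-\max_i\pi_i^2\). No untuned weighted average attains a larger exponent than \(1-\max_i\pi_i^2\) (Theorem~\ref{thm:gauss}). For symmetric switching the critical exponent is \(3/4\).

\emph{Two regimes} (Section~\ref{sec:two}). Our main result, Theorem~\ref{thm:main}, covers all additive decoders and any two distinct emission laws with finite divergences. The error
\[
O\bigl(\varepsilon\flog{\theta}(1/\varepsilon)\bigr)
\]
is attainable without tuning if \(\theta<\theta^\star\), and unattainable if \(\theta>\theta^\star\). The order \(\theta^\star\in(0,3/10)\) is computed from \(\pi\) and from the errors of tests based on a single observation. For symmetric switching and mirror-image laws it is the root \(\vartheta(d)\in(0,1)\) of
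\begin{equation}
(1+\theta)\Bigl(\frac{1+1/d}{\theta}\Bigr)^{\theta/(1+\theta)}=2.
\label{eq:vartheta}
\end{equation}
In this case total variation plays the role that the Kullback--Leibler divergence plays for the Bayes filter and the Chernoff exponent plays for a tuned window. The upper bound extends to stationary switching laws whose correlation time is at most polynomial in the mean sojourn.

\emph{More than two regimes} (Section~\ref{sec:many}). If the emission laws are linearly independent, some order \(\theta>0\) is attainable. Two regimes that switch directly into each other, with finite divergences and total variation distance \(d>0\), exclude every order above \(\vartheta(d)\) (Theorem~\ref{thm:many}). We do not determine the exact order in this case.

\emph{Application to fixed convolutions} (Section~\ref{sec:conv}). Let one convolution with a sign readout be run on sequences of every length \(T\) that contain at most one switch. For any two distinct emission laws with finite divergences, its worst-case expected number of mistakes can be \(O(\flog{\theta}T)\) if \(\theta<\vartheta(d)\), and cannot if \(\theta>\vartheta(d)\) (Theorem~\ref{thm:conv}).

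The theorems are proved in the main text and the lemmas in the appendix.

\subsection{Related work}

\emph{Tuned linear memories.} The closest work is \cite{PN}. We use two of its ideas, the margin of a weighted window after a switch and the pairing of a window with its mirror image. Its weights are chosen from the switch rate. The same is true of the discount factors in adaptive social learning \cite{Khammassi} and in the adaptive logit filter of Zhao et al.\ \cite{Zhao}. For slowly switching chains and a single agent, all these rules are additive. Our lower bound shows that no other choice of encoder, kernel or hidden dimension removes the need for tuning while the readout stays linear.

\emph{Adaptation.} Nonlinear procedures can learn a switch rate, both in online prediction \cite{KoolenDeRooij} and in models of evidence accumulation \cite{Radillo}. Kaddouri and Ndaoud \cite{KaddouriNdaoud} study adaptive recovery in slowly mixing Gaussian hidden Markov models, and Gafni, Iyengar and Zeevi \cite{Gafni} track a changing mean without knowing the horizon or the number of changes. Unavoidable prices of adaptation are classical in nonparametric estimation \cite{Lepski,BrownLow}, and our change of measure is in that tradition. Here the price comes from additivity, since the data do identify \(\varepsilon\) (Remark~\ref{rem:plugin}). Sozou \cite{Sozou} derived hyperbolic discounting of future rewards by averaging over an uncertain hazard rate. Our weights have a similar shape but involve no prior.

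\emph{Fractional iteration.} Fractional iterates of the exponential were studied by Kneser \cite{Kneser} and Szekeres \cite{Szekeres}, and they occur in circuit lower bounds \cite{MVW}. We know of no earlier filtering problem in which they give the critical rate. Lemma~\ref{lem:oscillation} is a finite version of the characteristic-equation criterion for positive solutions of delay equations \cite{GyoriLadas}.

\section{Model and Decoders}\label{sec:model}

\subsection{Regimes and observations}

The regime process \((E_t)_{t\in\mathbb Z}\) is stationary on \(\{1,\dots,K\}\), with marginal law \(\pi>0\) and switch rate \(\bar s:=\PP(E_1\ne E_0)\). Given the regime path, the observations \(Y_t\) are independent, take values in a measurable space \(\cY\), and have laws \(F_{E_t}\). We write \(F\psi:=\int\psi\,dF\) and \(\bar F:=\sum_i\pi_iF_i\). The observation \(Y_{t-j}\) has \emph{lag} \(j\). The age \(\tau_t\) is the first lag at which the regime differs from \(E_t\), so that \(\PP(\tau_t=k)\le\bar s\) for every \(k\ge1\).

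Unless stated otherwise, \((E_t)\) is a Markov chain with transition matrix \(Q=\mathrm{Id}+\varepsilon\Gamma\), where \(\Gamma\) is a fixed irreducible generator and \(\varepsilon\to0\). Then \(\pi\) is fixed and \(\bar s\) is proportional to \(\varepsilon\). Positive constants \(c\) and \(C\) may change from line to line and never depend on \(\varepsilon\) or \(t\).

\subsection{Additive decoders}

An \emph{additive decoder} forms the scores
\begin{equation}
S^i_t:=\sum_{j=0}^{t-1}f^i_{t,j}(Y_{t-j}),\qquad 1\le i\le K,
\label{eq:additive}
\end{equation}
with measurable \(f^i_{t,j}:\cY\to\RR\). It returns a regime \(\widehat E_t\) of largest score, with ties broken uniformly at random. Its error is
\[
P(\varepsilon):=\limsup_{t\to\infty}\PP(\widehat E_t\ne E_t).
\]
The decoder is \emph{untuned} if the functions \(f^i_{t,j}\) do not depend on \(\varepsilon\). They may depend on \(\Gamma\) and on the emission laws, and they need not be bounded or integrable. The class contains every recurrence \(z_t=Az_{t-1}+\phi(Y_t)\) followed by affine scores, in any dimension. For \(K=2\) only \(S_t:=S^2_t-S^1_t\) matters. When \(\cY=\RR\), we call the decoder a \emph{weighted average} if \(S_t\) is an affine function of \(Y_1,\dots,Y_t\), with coefficients of any sign.

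\subsection{Fractional iterates of the logarithm}

Fix any continuous increasing bijection \(\alpha:[1,e]\to[0,1]\), and extend it to \([1,\infty)\) by Abel's equation \(\alpha(e^x)=\alpha(x)+1\). For \(\theta>0\) and large \(x\), put
\[
\flog{\theta}x:=\alpha^{-1}\bigl(\alpha(x)-\theta\bigr).
\]
Then \(\flog{1}=\log\) and \(\flog{\theta}\circ\flog{\theta'}=\flog{\theta+\theta'}\). All results hold for every choice of \(\alpha\).

\begin{lemma}[Powers are negligible]\label{lem:abel}
For every \(c>0\), \(\alpha(x^c)-\alpha(x)\to0\) as \(x\to\infty\).
\end{lemma}

Hence, for fixed \(\eta,c>0\) and large \(x\), the inequality \(\alpha(y)\ge\alpha(x)+\eta\) implies \(y\ge x^c\). In particular \(\log^cx\le\flog{\theta}x\le x^{1/c}\) for \(0<\theta<1\) and large \(x\). It also follows that multiplying \(\varepsilon\) by a constant affects none of our theorems. For \(K=2\) we therefore take \(Q_{12}=\varepsilon\pi_2\) and \(Q_{21}=\varepsilon\pi_1\). We then write \(i':=3-i\) and \(x_t:=\mathbf 1\{E_t=2\}-\pi_2\).

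\begin{remark}[Nonadditive decoders need no tuning]\label{rem:plugin}
Let \(K=2\), and let \(\phi\) be bounded with \(\delta:=F_2\phi-F_1\phi>0\). The empirical lag-one autocovariance of \(\phi(Y_t)\) converges to \(\delta^2\pi_1\pi_2(1-\varepsilon)\), which gives a consistent estimate \(\widehat\varepsilon\). By Hoeffding's inequality, a uniform window of \(\phi(Y_t)\) of length \(\lceil C\log(1/\widehat\varepsilon)\rceil\) has error \(O(\varepsilon\log(1/\varepsilon))\). This decoder is not additive, because its length depends on the data.
\end{remark}

\section{Weighted Averages: The Three-Quarter Law}\label{sec:gauss}

Gaussian weighted averages show the method in its simplest form. In this section and the next, \(K=2\).

\subsection{Sampling a switch}

Fix a decoder and a time \(t\). For \(1\le k\le h\le t\), the \emph{configuration} \((i,k,h)\) is the following law of the observations. The lags in \([0,k)\) are drawn independently from \(F_i\), and those in \([k,h)\) from \(F_{i'}\). The older lags come from an independent copy of the stationary hidden Markov model. Let \(e_i(k,h)\) be the probability, in this configuration, that the decoder does not return \(i\). Write \(I(N):=\{N,\dots,2N-1\}\).

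\begin{lemma}[Sampling]\label{lem:sampling}
Let \(2\le2M\le N\le t/2\) be integers, let \(\varepsilon=1/N\), and let \(k\) and \(h\) be independent and uniform on \(I(M)\) and \(I(N)\). With \(C:=16/(\pi_1\pi_2)\),
\[
\EE\,e_i(h,h)\le C\,\PP(\widehat E_t\ne E_t),
\qquad
\EE\,e_i(k,h)\le C\,\frac NM\,\PP(\widehat E_t\ne E_t).
\]
\end{lemma}

A general decoder may put large weights on the distant past, so we cannot bound its contribution. It is enough to know that this contribution takes either sign with probability bounded below.

\begin{lemma}[Both signs occur]\label{lem:signs}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let \(Z\) be a finite sum of independent centred variables, each of which takes every one of its values with probability at least \(q\). Then \(\PP(Z\ge0)\) and \(\PP(Z\le0)\) are at least \(q/16\).
\item The same conclusion holds, with \(q=\min_i\pi_i\), for every finite linear combination of the \(x_t\).
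\end{enumerate}
\end{lemma}

\subsection{The critical exponent}

\begin{theorem}[Three-quarter law]\label{thm:gauss}
Let \(F_i=N(\mu_i,\sigma^2)\) with \(\Delta:=\mu_2-\mu_1>0\). Put \(\bar\mu:=\pi_1\mu_1+\pi_2\mu_2\) and \(\pi_*:=\max_i\pi_i\).
\begin{enumerate}[label=(\roman*)]
\item Let \(g(x):=\sqrt{\log(x+3)}\,\log\log(x+3)\) and \(w_j:=g(j+1)-g(j)\). The decoder with \(S_t=\sum_{j<t}w_j(Y_{t-j}-\bar\mu)\) has \(P(\varepsilon)=O(\varepsilon^\nu)\) for every \(\nu<1-\pi_*^2\).
\item No untuned weighted average has \(P(\varepsilon)=O(\varepsilon^\nu)\) with \(\nu>1-\pi_*^2\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have \(0<w_j\le C/(j+1)\). Let \(W(n):=\sum_{j<n}w_j\) and \(H:=\lceil\varepsilon^{-1}\log^2(1/\varepsilon)\rceil\). For \(t\ge H\),
\[
S_t=\Delta\sum_{j<H}w_jx_{t-j}+\Delta R+Z,
\qquad R:=\sum_{H\le j<t}w_jx_{t-j},
\]
where \(Z\) is centred Gaussian with bounded variance.

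\emph{The distant past.} The variables \(\zeta_t:=x_t-(1-\varepsilon)x_{t-1}\) are martingale differences, bounded by one, with conditional variance at most \(\varepsilon\). Thus \(R=\sum_nv_n\zeta_{t-n}\), where \((v_n)\) is the convolution of \((w_j\mathbf 1\{H\le j<t\})\) with \(((1-\varepsilon)^n)_{n\ge0}\). Young's inequality gives \(\max_nv_n\le C/(\varepsilon H)\) and \(\sum_nv_n^2\le C/(\varepsilon^2H)\). Take \(z:=c\varepsilon H\) with \(c\) small, and use \(e^y\le1+y+y^2\) for \(|y|\le1\). Then \(\EE e^{\pm zR}\le\exp(z^2\varepsilon\sum_nv_n^2)\le e^{z/2}\), so \(\PP(|R|>1)\le2e^{-z/2}=o(\varepsilon)\).

\emph{The margin.} Fix \(\beta\in(\pi_*^2,1)\) and let \(k:=\lceil\varepsilon^{-\beta}\rceil\). Since \(W(k)/W(H)\to\sqrt\beta>\pi_*\), on \(\{E_t=i,\ \tau_t\ge k\}\) we have, for small \(\varepsilon\),
\[
(-1)^i\sum_{j<H}w_jx_{t-j}\ge W(k)-\pi_iW(H)\ge cW(H).
\]
As \(W(H)^2/\log(1/\varepsilon)\to\infty\), the probability that \(\Delta R+Z\) overturns this margin is \(o(\varepsilon)\). Hence \(P(\varepsilon)\le\bar sk+o(\varepsilon)=O(\varepsilon^{1-\beta})\).

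(ii) By symmetry, assume \(\pi_2=\pi_*\). Suppose that \(P(\varepsilon)=O(\varepsilon^{1-\beta})\) with \(0<\beta<\pi_2^2\), and fix \(\beta'\in(\beta,\pi_2^2)\). Let \(N_l:=\lceil\exp(x/\beta'^{\,l})\rceil\) for \(0\le l\le L\). We will first take \(x\) large and then \(L\) large. Choose one \(t\ge2N_L\) at which the error is at most \(CN_l^{\beta-1}\) for each of the rates \(\varepsilon=1/N_l\), with \(C\) independent of \(x\) and \(L\).

Let \(w_j\) now be the coefficient of \(Y_{t-j}\) in \(S_t\). These are not all zero, since the error is below \(\min_i\pi_i\), so we may scale \(S_t\) to have \(\sigma^2\sum_jw_j^2=1\). Put \(W(n):=\Delta\sum_{j<n}w_j\) and \(\gamma:=\EE S_t\). Neither depends on \(\varepsilon\). In the configuration \((i,k,h)\), the variable \((-1)^iS_t\) is the sum of
\begin{equation}
A_i(k,h):=(-1)^i\gamma+W(k)-\pi_iW(h),
\label{eq:A}
\end{equation}
a linear combination of the old \(x_{t-j}\), and an independent standard normal variable. By Lemma~\ref{lem:signs}(ii), \(e_i(k,h)\ge c\,\bar\Phi(A_i(k,h))\), where \(\bar\Phi\) is the normal tail.

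Let \(n_l\) be independent and uniform on \(I(N_l)\). Lemma~\ref{lem:sampling} and Markov's inequality give
\[
\PP\bigl(A_2(n_l,n_{l+1})\le0\bigr)\le CN_l^{\beta/\beta'-1},
\qquad
\PP\bigl(\bar\Phi(A_i(n_l,n_l))>N_l^{(\beta-1)/2}\bigr)\le CN_l^{(\beta-1)/2}.
\]
Fix \(x\) so large that these bounds, summed over \(i\) and all \(l\ge0\), total less than one. Then there are \(n_0,\dots,n_L\) for which none of the events occurs. For these, \(A_i(n_l,n_l)\ge c\sqrt{\log N_l}\). The numbers \(X_l:=A_2(n_l,n_l)=\gamma+\pi_1W(n_l)\) satisfy
\[
X_l-\pi_2X_{l+1}=\pi_1A_2(n_l,n_{l+1})>0,
\qquad
X_0\le A_1(n_0,n_0)+A_2(n_0,n_0)=W(n_0)\le\frac\Delta\sigma\sqrt{2N_0},
\]
the last step by Cauchy--Schwarz. Therefore \(c\sqrt x\,\beta'^{-L/2}\le X_L\le\pi_2^{-L}(\Delta/\sigma)\sqrt{2N_0}\). This fails for large \(L\), because \(\sqrt{\beta'}<\pi_2\).
\end{proof}

The weights in~(i) do not depend on \(\Delta\), \(\sigma\) or \(\pi\). The model enters only through the long-run mean \(\bar\mu\).

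\section{Two Regimes: The Fractional-Logarithm Law}\label{sec:two}

\subsection{The critical order}

Let \(F_1\ne F_2\). A \emph{test} is a measurable \(\phi:\cY\to[0,1]\) with \(\delta(\phi):=F_2\phi-F_1\phi>0\). The largest value of \(\delta(\phi)\) is the total variation distance \(d\). Put
\[
r_1(\phi):=\frac{F_1(1-\phi)}{\delta(\phi)},
\qquad
r_2(\phi):=\frac{F_2\phi}{\delta(\phi)},
\]
so that \(r_i\ge1\) and \(r_1+r_2=1+1/\delta\). Let \(\theta^\star\) be the supremum of the \(\theta>0\) for which some test \(\phi\) and some \(b>1\) satisfy
\begin{equation}
\pi_i\,b^\theta+\frac{r_i(\phi)}b<1,\qquad i=1,2.
\label{eq:feasible}
\end{equation}
For a stationary regime process, not necessarily Markov, define the time scale
\[
T_E:=\max\Bigl\{\frac1{\bar s},\ \sum_{n\ge0}\max_{i,j}\bigl|\PP(E_0=i,E_n=j)-\pi_i\pi_j\bigr|\Bigr\}.
\]
Under Markov switching \(T_E\asymp1/\varepsilon\) for any \(K\), because \(Q^{\lceil1/\varepsilon\rceil}\) tends to the positive matrix \(e^\Gamma\).

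\begin{theorem}[Fractional-logarithm law]\label{thm:main}
Let \(K=2\) and \(F_1\ne F_2\).
\begin{enumerate}[label=(\roman*)]
\item If \(0<\theta<\theta^\star\), there are a test \(\phi\) and fixed weights \(w_j>0\) such that the decoder with
\begin{equation}
S_t=\sum_{j<t}w_j\bigl(\phi(Y_{t-j})-\bar F\phi\bigr)
\label{eq:vote}
\end{equation}
has \(P(\varepsilon)=O(\varepsilon\flog{\theta}(1/\varepsilon))\). Its limiting error is also at most \(C\bar s\flog{\theta}T_E\) for every stationary regime process with marginal law \(\pi\) and \(C\le T_E<\infty\).
\item If \(\KL(F_1\|F_2)\) and \(\KL(F_2\|F_1)\) are finite and \(\theta>\theta^\star\), every untuned additive decoder satisfies
\[
\limsup_{\varepsilon\to0}\frac{P(\varepsilon)}{\varepsilon\flog{\theta}(1/\varepsilon)}=\infty.
\]
\item We have \(0<\theta^\star\le\vartheta(d)<3/10\), with \(\vartheta(d)\) as in \eqref{eq:vartheta}. Equality \(\theta^\star=\vartheta(d)\) holds if \(\pi_1=\pi_2\) and the laws are mirror images, meaning that a measurable involution of \(\cY\) exchanges them.
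\end{enumerate}
\end{theorem}

For example, let a symmetric chain be observed through independent bit flips of probability \(q<1/2\), so that \(d=1-2q\). At \(d=3125/5067\), that is \(q\approx0.19\), the critical order is exactly \(1/4\). For Gaussian noise, Theorems~\ref{thm:gauss} and~\ref{thm:main} show that an untuned decoder gains a power of \(\varepsilon\) by passing each observation through a bounded function, although the log-likelihood ratio is linear.

\subsection{The upper bound}

For \(b>1\), set \(W(0):=0\) and \(W(2^n):=b^{\alpha(2^n)}\) for \(n\ge0\). Interpolate linearly, and let
\begin{equation}
w_j:=W(j+1)-W(j).
\label{eq:weights}
\end{equation}
The next lemma holds for any number of regimes.

\begin{lemma}[Margin of the vote]\label{lem:margin}
Let \(\psi\) be bounded and measurable, let \(i\) be a regime, and let \(\theta>0\) and \(b>1\) satisfy
\begin{equation}
F_i\psi>(b^\theta-1)\max_{u}(-F_u\psi)_++\frac{F_i\psi-\inf\psi}{b}.
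\label{eq:margin}
\end{equation}
With the weights \eqref{eq:weights}, put \(V_t:=\sum_{j<t}w_j\psi(Y_{t-j})\). There are constants \(C\) and \(T_0\) with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let \(T\ge T_0\) and \(\flog{\theta}T\le k\le t\le T\). On every regime path that equals \(i\) at the lags \([0,k)\), the probability that \(V_t\le0\) is at most \(Ck^{-2}\).
\item If \(\bar F\psi=0\), then for every stationary regime process with marginal law \(\pi\) and \(T_0\le T_E<\infty\),
\[
\limsup_{t\to\infty}\PP(E_t=i,\ V_t\le0)\le\bar s\,\bigl(\flog{\theta}T_E+C\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
(i) Choose \(\theta'\in(\theta,\theta^\star)\), and \(\phi\) and \(b\) satisfying \eqref{eq:feasible} at \(\theta'\). For \(\psi:=\phi-\bar F\phi\) we have \(F_2\psi=\pi_1\delta\), \(F_1\psi=-\pi_2\delta\) and \(F_2\psi-\inf\psi\le r_2\delta\). Thus \eqref{eq:margin} holds at \(\theta'\) for \(\psi\) and regime~2, and in the same way for \(-\psi\) and regime~1. Lemma~\ref{lem:margin}(ii) gives both claims, since \(\flog{\theta'}(C/\varepsilon)\le\flog{\theta}(1/\varepsilon)\) for small \(\varepsilon\).

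(iii) For any test, \eqref{eq:feasible} holds if \(b\) is large and then \(\theta\) is small, so \(\theta^\star>0\). Let \(\rho:=1+1/d\ge2\). The minimum of \(b^\theta+\rho/b\) over \(b>0\) is attained at \(b^{1+\theta}=\rho/\theta\) and equals the left side of \eqref{eq:vartheta}. On \((0,1]\) the minimizer exceeds one, so the minimum increases strictly in \(\theta\). It tends to \(1\) as \(\theta\to0\), and at \(\theta=3/10\) it is at least \(1.3\,(20/3)^{3/13}>2.01\). Values \(b\le1\) always give more than \(2\). Hence \(0<\vartheta(d)<3/10\), and
\begin{equation}
\min_{b>0}\{b^\theta+\rho/b\}-2\quad\text{has the sign of}\quad\theta-\vartheta(d)\qquad(\theta>0).
\label{eq:sign}
\end{equation}
Adding the two inequalities \eqref{eq:feasible} gives \(b^\theta+\rho/b<2\), so \(\theta^\star\le\vartheta(d)\). If an involution \(\iota\) exchanges the laws and \(\delta(\phi)=d\), the test \((\phi+1-\phi\circ\iota)/2\) has \(r_1=r_2=\rho/2\). For \(\pi_1=\pi_2\), both inequalities \eqref{eq:feasible} then read \(b^\theta+\rho/b<2\).
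\end{proof}

\subsection{The lower bound}

The features in \eqref{eq:additive} need not have means, and they may differ from lag to lag. We deal with this by conditioning on side information that leaves at most three possible values for each observation. For \(\lambda_1,\lambda_2\ge0\) with sum one, put
\[
r(\lambda):=\inf_\phi\bigl\{\lambda_1r_1(\phi)+\lambda_2r_2(\phi)\bigr\}\ge1.
\]

\begin{lemma}[Reduction to three values]\label{lem:lift}
Let both divergences between \(F_1\) and \(F_2\) be finite, and let \(\lambda_1,\lambda_2>0\). There are laws \(G_1,G_2\) with \(\KL(G_i\|F_i)<\infty\), a constant \(c_0>0\) and a random element \(\omega\) with the following property. For all measurable real functions \(f_0,f_1,\dots\) there are real functions \(\bar f_j(P)\) of \(\omega\), indexed by the four symbols \(P\in\{F_1,F_2,G_1,G_2\}\), such that:
\begin{enumerate}[label=(\roman*)]
\item \(\lambda_1\bigl(\bar f_j(G_1)-\bar f_j(F_1)\bigr)+\lambda_2\bigl(\bar f_j(F_2)-\bar f_j(G_2)\bigr)=r(\lambda)\bigl(\bar f_j(F_2)-\bar f_j(F_1)\bigr)\);
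\item for every finite sequence \((P_j)\) of these laws, independent variables \(y_j\sim P_j\) can be coupled with \(\omega\) so that, given \(\omega\), the sum \(\sum_j\bigl(f_j(y_j)-\bar f_j(P_j)\bigr)\) is nonnegative with probability at least \(c_0\) and nonpositive with probability at least \(c_0\).
\end{enumerate}
\end{lemma}

The law \(G_i\) describes a misleading observation in regime~\(i\). By~(i), whatever signal a feature carries, misleading observations move it by \(r(\lambda)\) times as much, on average over the two regimes. The last lemma excludes the resulting system of inequalities.

\begin{lemma}[No long positive solution]\label{lem:oscillation}
Let \(a,m\ge1\) be coprime, and let \(p,r>0\) satisfy
\begin{equation}
\Lambda:=\min_{b>0}\bigl\{p\,b^{a/m}+r/b\bigr\}>1.
\label{eq:Lambda}
\end{equation}
There is \(L\) such that no positive numbers \(X_0,\dots,X_L\) satisfy \(X_l\ge pX_{l+a}+rX_{l-m}\) for all \(m\le l\le L-a\).
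\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that \(P(\varepsilon)=O(\varepsilon\flog{\theta}(1/\varepsilon))\). Choose \(\theta_1\) and coprime \(a,m\) with \(\theta^\star<\theta_1<a/m<\theta\).

\emph{Step 1: combining the two directions.} The set of pairs \((r_1(\phi),r_2(\phi))\) is convex. Indeed, mixing \(\phi\) and \(\phi'\) with weights proportional to \(s/\delta(\phi)\) and \((1-s)/\delta(\phi')\) gives the values \(sr_i(\phi)+(1-s)r_i(\phi')\). Since \(y\mapsto y^{-\theta_1}\) is convex, so is the set
\[
\bigl\{z\in\RR^2:\ z_i\ge\pi_iy^{-\theta_1}+y\,r_i(\phi)\text{ for }i=1,2,\text{ for some }y>0\text{ and some test }\phi\bigr\}.
\]
It does not meet \((-\infty,1)^2\), because \(\theta_1>\theta^\star\) and \(r_i\ge1\). A separating line gives \(\lambda_1,\lambda_2\ge0\) with sum one such that
\[
p\,b^{\theta_1}+r/b\ge1\quad\text{for all }b>0,
\qquad p:=\lambda_1\pi_1+\lambda_2\pi_2,\quad r:=r(\lambda).
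\]
Raising \(\theta_1\) to \(a/m\) makes the inequality strict for \(b>1\), and it is strict for \(b\le1\) because \(r\ge1\). So \eqref{eq:Lambda} holds. Replacing \(\lambda\) by \((1-s)\lambda+s(\frac12,\frac12)\) multiplies \(p\) and \(r\) by at least \(1-s\), so we may assume \(\lambda_1,\lambda_2>0\). Take \(L\) from Lemma~\ref{lem:oscillation}, and \(G_1,G_2,\omega\) from Lemma~\ref{lem:lift}.

\emph{Step 2: the scales.} Fix \(\eta\) with \(1/m<\eta<\theta/a\), and let \(N_l:=\lceil\alpha^{-1}(x+l\eta)\rceil\) for \(0\le l\le L\). All limits below are as \(x\to\infty\). By Lemma~\ref{lem:abel}, for large \(x\),
\begin{equation}
N_{l+1}\ge2N_l,\qquad\flog{\theta}N_{l+a}\le N_l^{1/2},\qquad N_{l-m}=o(\log N_l).
\label{eq:scales}
\end{equation}
Choose one \(t\ge2N_L\) at which the error is at most \(CN_l^{-1}\flog{\theta}N_l\) for each of the rates \(\varepsilon=1/N_l\). Let \(n_l\) be uniform on \(I(N_l)\), independently of each other and of \(\omega\). Lemma~\ref{lem:sampling}, used at the rates \(1/N_l\) and \(1/N_{l+a}\) respectively, gives
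\begin{equation}
\EE\,e_i(n_l,n_l)\to0,\qquad\EE\,e_i(n_l,n_{l+a})\le CN_l^{-1/2}.
\label{eq:small}
\end{equation}

\emph{Step 3: misleading observations.} For \(m\le l\le L-a\), modify the configuration \((i,n_l,n_{l+a})\) by drawing the lags in \([0,n_{l-m})\) from \(G_i\) instead of \(F_i\). Let \(\PP\) and \(\widetilde\PP\) be the joint laws of \((n_0,\dots,n_L)\), the observations and the decision, before and after the change. Then
\[
\KL(\widetilde\PP\,\|\,\PP)\le2N_{l-m}\KL(G_i\|F_i)=o(\log N_l).
\]
By data processing, every event \(B\) satisfies \(\widetilde\PP(B)\log(1/\PP(B))\le\KL(\widetilde\PP\,\|\,\PP)+\log2\). With \eqref{eq:small}, this shows that the error in the modified configuration still tends to zero.

\emph{Step 4: all margins are positive.} Apply Lemma~\ref{lem:lift} to \(f_j:=f^2_{t,j}-f^1_{t,j}\). These functions are the same at all rates, because the decoder is untuned. Define the functions of \(\omega\)
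\begin{align*}
\gamma&:=\sum_{j<t}\bigl(\pi_1\bar f_j(F_1)+\pi_2\bar f_j(F_2)\bigr),
&W(n)&:=\sum_{j<n}\bigl(\bar f_j(F_2)-\bar f_j(F_1)\bigr),\\
U_1(n)&:=\sum_{j<n}\bigl(\bar f_j(G_1)-\bar f_j(F_1)\bigr),
&U_2(n)&:=\sum_{j<n}\bigl(\bar f_j(F_2)-\bar f_j(G_2)\bigr),
\end{align*}
so that \(\lambda_1U_1+\lambda_2U_2=rW\). Define \(A_i\) by \eqref{eq:A}.

To generate the modified configuration, first draw its old regimes independently of \(\omega\). This fixes the law \(P_j\) of every lag. Then draw the observations as in Lemma~\ref{lem:lift}(ii). We obtain
\[
(-1)^iS_t=A_i(n_l,n_{l+a})-U_i(n_{l-m})+(-1)^i(R+Z),
\]
where
\[
R:=\sum_{n_{l+a}\le j<t}\bigl(\bar f_j(F_2)-\bar f_j(F_1)\bigr)x_{t-j},
\qquad
Z:=\sum_{j<t}\bigl(f_j(Y_{t-j})-\bar f_j(P_j)\bigr).
\]
Given \(\omega\) and \((n_0,\dots,n_L)\), Lemma~\ref{lem:signs}(ii) gives \((-1)^iR\le0\) with probability at least \(\min_u\pi_u/16\). Given the old regimes as well, \((-1)^iZ\le0\) with probability at least \(c_0\). When \((-1)^iS_t\le0\), the decoder errs with probability at least \(1/2\). The error is therefore at least a fixed multiple of the probability that \(A_i(n_l,n_{l+a})\le U_i(n_{l-m})\), and by Step~3 this probability tends to zero. The same argument for the unmodified configuration \((i,n_l,n_l)\) gives \(\PP(A_i(n_l,n_l)\le0)\to0\).

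The number of these events is fixed. So for large \(x\) there is a realization of \(\omega\) and \((n_0,\dots,n_L)\) for which, with \(W_l:=W(n_l)\) and for \(i=1,2\),
\begin{align}
(-1)^i\gamma+(1-\pi_i)W_l&>0&&(0\le l\le L),\label{eq:pos}\\
(-1)^i\gamma+W_l-\pi_iW_{l+a}&>U_i(n_{l-m})&&(m\le l\le L-a).\label{eq:rec}
\end{align}

\emph{Step 5: the contradiction.} Put \(\gamma':=(\lambda_2-\lambda_1)\gamma\). Averaging \eqref{eq:rec} with the weights \(\lambda_i\) gives
\[
\gamma'+W_l>pW_{l+a}+rW_{l-m}.
\]
By \eqref{eq:pos}, \(\gamma<\pi_2W_l\) and \(-\gamma<\pi_1W_l\). Hence \(W_l>0\) and \(\gamma'<pW_l\le(p+r-1)W_l\). The numbers \(X_l:=W_l-\gamma'/(p+r-1)\) are therefore positive, and they satisfy \(X_l>pX_{l+a}+rX_{l-m}\). This contradicts Lemma~\ref{lem:oscillation}.
\end{proof}

\section{More Than Two Regimes: Pairing}\label{sec:many}

\subsection{A bound for an arbitrary distant past}

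If the two directions of a switch are given equal weight, the contribution of the distant past cancels between a configuration and its mirror image. The bound then involves only total variation.

Let \(f_0,f_1,\dots\) be measurable real functions. For each \(N\) and \(h\in I(N)\), let \(R_{N,h}\) be a real random variable, called an \emph{offset}. For \(k\le h\) define
\[
\hat e_i(k,h):=\PP\Bigl((-1)^i\Bigl[R_{N,h}+\sum_{j<h}f_j(y_j)\Bigr]\le0\Bigr),
\]
where the \(y_j\) are independent of each other and of the offset, with law \(F_i\) for \(j<k\) and \(F_{i'}\) for \(k\le j<h\).

\begin{proposition}[Pairing bound]\label{prop:pairing}
Let \(F_1\ne F_2\) have finite divergences in both directions and total variation distance \(d\), and let \(\theta>\vartheta(d)\). For every \(C\) and every large \(N'\) there is \(N''\) such that no functions and offsets satisfy
\begin{equation}
\EE\,\hat e_i(h,h)\le C\,\frac{\flog{\theta}N}{N},
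\qquad
\EE\,\hat e_i(k,h)\le C\,\frac{\flog{\theta}N}{M}
\label{eq:pairing}
\end{equation}
for \(i=1,2\), all \(N'\le N\le N''\) and all \(1\le M\le N/2\). Here \(k\) and \(h\) are independent and uniform on \(I(M)\) and \(I(N)\).
\end{proposition}

\begin{proof}
Take \(\lambda_1=\lambda_2=p=1/2\), so that \(r=r(\lambda)=(1+1/d)/2\), and take coprime \(a,m\) with \(\vartheta(d)<a/m<\theta\). Then \eqref{eq:Lambda} holds by \eqref{eq:sign}. Choose \(L\), \(N_l\), \(n_l\) and \(\omega\) as in the preceding proof. If \eqref{eq:pairing} holds for \(N_0\le N\le N_L\), then \eqref{eq:scales} gives \eqref{eq:small} for \(\hat e_i\), and Step~3 applies unchanged.

Given \((n_0,\dots,n_L)\), draw each \(R_{N_l,n_l}\) once, independently of \(\omega\), and use it for both values of \(i\). Define \(W\) and \(U_i\) as in Step~4, and put
\[
\gamma_l:=R_{N_l,n_l}+\tfrac12\sum_{j<n_l}\bigl(\bar f_j(F_1)+\bar f_j(F_2)\bigr).
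\]
Condition on \(\omega\), the \(n_l\) and the offsets, and use Lemma~\ref{lem:lift}(ii) as in Step~4. With probability tending to one, for both \(i\) and all admissible \(l\),
\[
(-1)^i\gamma_l+\tfrac12W_l>0,
\qquad
(-1)^i\gamma_{l+a}+W_l-\tfrac12W_{l+a}>U_i(n_{l-m}).
\]
Averaging over \(i\) gives \(W_l>0\) and \(W_l>\frac12W_{l+a}+rW_{l-m}\), contrary to Lemma~\ref{lem:oscillation}. None of the estimates depends on the functions or the offsets. We may therefore fix one large \(x\) with \(N_0\ge N'\), and take \(N'':=N_L\).
\end{proof}

\subsection{Bounds on the critical order}

\begin{theorem}[Any number of regimes]\label{thm:many}
Let \(Q=\mathrm{Id}+\varepsilon\Gamma\) on \(K\ge2\) regimes.
\begin{enumerate}[label=(\roman*)]
\item If \(F_1,\dots,F_K\) are linearly independent, there are \(\theta>0\) and an untuned additive decoder with \(P(\varepsilon)=O(\varepsilon\flog{\theta}(1/\varepsilon))\).
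\item Suppose that \(\Gamma_{12},\Gamma_{21}>0\), and that \(F_1\ne F_2\) have finite divergences in both directions and total variation distance \(d\). Then no untuned additive decoder has \(P(\varepsilon)=O(\varepsilon\flog{\theta}(1/\varepsilon))\) with \(\theta>\vartheta(d)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Work in \(L^2(\bar F)\). The functions \(g_i:=dF_i/d\bar F-1\) are bounded and centred. By linear independence they are nonzero, and no two are positive multiples of each other. Put \(\psi_i:=g_i/\|g_i\|\). For \(i\ne u\),
\[
F_i(\psi_i-\psi_u)=\|g_i\|\bigl(1-\langle\psi_i,\psi_u\rangle\bigr)>0.
\]
If \(b\) is large and then \(\theta\) is small, \eqref{eq:margin} holds for regime~\(i\) and \(\psi=\psi_i-\psi_u\), for all pairs at once. Use the scores \(S^i_t:=\sum_{j<t}w_j\psi_i(Y_{t-j})\), and sum the bound of Lemma~\ref{lem:margin}(ii) over the pairs. Since \(T_E\asymp1/\varepsilon\), the claim holds for every smaller \(\theta\).

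(ii) Suppose that such a decoder exists. Let \(\varepsilon=1/N\) with \(N\) large, \(t\ge2N\) and \(f_j:=f^2_{t,j}-f^1_{t,j}\). Let \(R_{N,h}\) have the law of \(\sum_{h\le j<t}f_j(Y_{t-j})\) given \(E_{t-h}=1\). Let \(B_i(k,h)\) be the event that the regime is \(i\) at the lags \([0,k)\), \(i'\) at the lags \([k,h)\), and \(1\) at lag \(h\). By the Markov property, the error given \(B_i(k,h)\) is at least \(\hat e_i(k,h)/2\).

For \(k<h<2N\), the events \(B_1(k,h)\) are disjoint and have probability at least \(c/N^2\). For each fixed \(h\), the events \(B_2(k,h)\) with \(k<h\) are disjoint and have probability at least \(c/N\). The events \(B_2(h,h)\) are disjoint and have probability at least \(c/N\), and each \(B_1(h,h)\) has probability at least \(c\). Summing in each of the four cases gives
\[
\EE\,\hat e_i(h,h)\le C\,\PP(\widehat E_t\ne E_t),
\qquad
\EE\,\hat e_i(k,h)\le C\,\frac NM\,\PP(\widehat E_t\ne E_t).
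\]
So there are \(C\) and \(N'\) such that, for any \(N''\), one sufficiently large \(t\) makes \eqref{eq:pairing} hold for all \(N'\le N\le N''\). This contradicts Proposition~\ref{prop:pairing}.
\end{proof}

Both parts apply, for instance, to any reversible chain observed in Gaussian noise of common variance with distinct means.

\section{Application: Fixed Convolutions on Long Sequences}\label{sec:conv}

The same law governs a problem with no switching model. Let the path \(E_1,E_2,\dots\in\{1,2\}\) be deterministic, and let the observations be independent with \(Y_t\sim F_{E_t}\). A \emph{convolutional decoder} returns the regime indicated by the sign of
\[
S_t=\sum_{j<t}f_j(Y_{t-j})-\chi_t,
\]
where the functions \(f_j\) do not depend on \(t\), and \((\chi_t)\) is any deterministic sequence of thresholds. This describes a single convolutional layer that is fixed once and then applied to sequences of all lengths. Let \(\mathcal M(T)\) be its largest expected number of mistakes up to time \(T\), over paths with at most one switch. If \(T\) is known in advance, a uniform window of a test, of length \(C\log T\), gives \(\mathcal M(T)=O(\log T)\).

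\begin{theorem}[Mistakes of a fixed convolution]\label{thm:conv}
Let \(F_1\ne F_2\) have total variation distance \(d\).
\begin{enumerate}[label=(\roman*)]
\item If \(0<\theta<\vartheta(d)\), there is a convolutional decoder that, for all large \(T\) and on every path with \(J\) switches, makes at most \((J+1)(\flog{\theta}T+C)\) expected mistakes up to time \(T\).
\item If both divergences are finite and \(\theta>\vartheta(d)\), no convolutional decoder has \(\mathcal M(T)=O(\flog{\theta}T)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a test with \(\delta(\phi)=d\). By \eqref{eq:sign} there is \(b>1\) with \(b^\theta+(r_1+r_2)/b<2\). The numbers
\[
\pi_i:=\frac{1-r_i/b}{2-(r_1+r_2)/b}
\]
are positive, sum to one and satisfy \eqref{eq:feasible}. Use the vote \eqref{eq:vote} with this \(\pi\) and the weights \eqref{eq:weights}. As in the proof of Theorem~\ref{thm:main}(i), condition \eqref{eq:margin} holds for both regimes. By Lemma~\ref{lem:margin}(i), the \(k\)-th step of a sojourn is misclassified with probability at most \(Ck^{-2}\) once \(k\ge\flog{\theta}T\). Sum over \(k\) and over the \(J+1\) sojourns.

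(ii) Take \(R_{N,h}:=-\chi_h\). Then \(\hat e_i(k,h)\) is at most twice the error at time \(h\) on the path that equals \(i'\) up to time \(h-k\) and \(i\) afterwards. For each value of \(h-k\), the sum of \(\hat e_i(k,h)\) over \(h\in I(N)\) is therefore at most \(2\mathcal M(2N)\). There are at most \(2N\) such values, so
\[
\EE\,\hat e_i(h,h)\le\frac{2\mathcal M(2N)}N,
\qquad
\EE\,\hat e_i(k,h)\le\frac{4\mathcal M(2N)}M.
\]
If \(\mathcal M(T)=O(\flog{\theta}T)\), these bounds give \eqref{eq:pairing} for all large \(N\), with any order in \((\vartheta(d),\theta)\). This contradicts Proposition~\ref{prop:pairing}.
\end{proof}

\section{Discussion}

For two regimes with finite divergences, an additive decoder that knows the switch rate has error \(O(\varepsilon\log(1/\varepsilon))\), and so does a nonadditive decoder that does not know it. When both restrictions are imposed the error can still be \(\varepsilon^{1-o(1)}\), but along some sequence of rates it exceeds \(\varepsilon\) times every power of \(\log(1/\varepsilon)\). To keep the Bayes order over all rates, a decoder must therefore let observations interact, for example through a gate, a nonlinear readout or an estimated window length.

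These are asymptotic statements. The proof of Theorem~\ref{thm:main}(ii) compares rates separated by iterated exponentials. If a lower bound \(\varepsilon_0\) on the rate is known, a window of length \(C\log(1/\varepsilon_0)\) has error \(O(\varepsilon\log(1/\varepsilon_0))\) for all \(\varepsilon\ge\varepsilon_0\), which will often suffice in practice.

We have not settled the boundary cases \(\theta=\theta^\star\) and \(\nu=1-\pi_*^2\), or the exact order for three or more regimes. In the latter case the pairwise comparisons cannot be designed separately, since they must all be differences of the same \(K\) scores.

\appendix

\section{Proofs}

\subsection{Proof for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:abel}]
It suffices to treat \(c\ge1\). For large \(x\), let \(n\ge3\) be the number of logarithms that bring \(x\) to a point \(y\in[1,e)\), and let \(y'\) be the result of applying \(n\) logarithms to \(x^c\). After two logarithms the two numbers differ by \(\log c\). The third reduces the difference to at most \(\log c/\log\log x\), and the remaining ones do not increase it. Thus \(y'-y\to0\). Since \(\alpha(x^c)-\alpha(x)=\alpha(y')-\alpha(y)\), uniform continuity of \(\alpha\) on \([1,e+1]\) completes the proof.
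\end{proof}

\subsection{Proofs for Section~\ref{sec:gauss}}

The two-state chain is reversible, and at each step it is redrawn from \(\pi\) with probability \(\varepsilon\). Its past can therefore be generated as follows. Mark each lag \(j\ge1\) independently with probability \(\varepsilon\), start a new block at every mark, and give the blocks independent regimes with law \(\pi\).

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For \(N\ge2\) we have \((1-1/N)^{2N}\ge1/16\). Consider the event that the first two marks are at \(k<h\) and the first two blocks have regimes \(i\) and \(i'\). It has probability at least \(\pi_1\pi_2/(16N^2)\), and given this event the observations follow the configuration \((i,k,h)\). These events are disjoint, and summing over the \(MN\) pairs \((k,h)\) gives the second bound. For the first bound, use the \(N\) disjoint events that the first mark is at \(h\in I(N)\) and the first block has regime \(i\). Each has probability at least \(\pi_i/(16N)\).
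\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
(i) This is the standard fourth-moment argument. Each summand \(Z_j\) satisfies \(\max Z_j^2\le\EE Z_j^2/q\), so \(\EE Z_j^4\le(\EE Z_j^2)^2/q\) and \(\EE Z^4\le(4/q)(\EE Z^2)^2\). Assume that \(Z\) is not identically zero. H\"older's inequality gives \((\EE Z^2)^3\le(\EE|Z|)^2\,\EE Z^4\), and \(\EE Z_+=\EE|Z|/2\). By Cauchy--Schwarz,
\[
\PP(Z>0)\ge\frac{(\EE Z_+)^2}{\EE Z^2}\ge\frac{(\EE Z^2)^2}{4\,\EE Z^4}\ge\frac q{16}.
\]
The same applies to \(-Z\).

(ii) Given the marks, the linear combination is a sum of independent centred variables, one for each block, and~(i) applies.
\end{proof}

\subsection{Proofs for Section~\ref{sec:two}}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
\emph{The weights.} Lemma~\ref{lem:abel} gives \(W(x)/b^{\alpha(x)}\to1\). Induction with Abel's equation shows that \(\alpha(y)\le y\), so \(\alpha(x)\le2+\log\log x\) for large \(x\), and \(W(x)=x^{o(1)}\). Since \(0<w_j\le2W(2j)/j\) for \(j\ge1\),
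\begin{equation}
\sum_{j\ge n}w_j^2\le Cn^{-1/2}\qquad(n\ge1).
\label{eq:tail}
\end{equation}

\emph{A bound on one path.} Let \(k\) and \(H\) be integers with \(\flog{\theta}T\le k\le H\le T^5\) and \(H\le t\). Fix a path that equals \(i\) at the lags \([0,k)\) and for which
\[
R:=\sum_{H\le j<t}w_jF_{E_{t-j}}\psi\ge-1.
\]
Let \(B:=\max_u(-F_u\psi)_+\) and \(n:=\lceil\log^3k\rceil\), so that \(n\le k\) for large \(T\). Bounding \(\psi\) by its infimum at the first \(n\) lags gives
\[
V_t\ge W(k)F_i\psi-W(n)(F_i\psi-\inf\psi)-B\bigl(W(H)-W(k)\bigr)-1+Z,
\]
where \(Z:=\sum_{n\le j<t}w_j(\psi(Y_{t-j})-F_{E_{t-j}}\psi)\). By Lemma~\ref{lem:abel}, as \(T\to\infty\) and uniformly in \(k\) and \(H\),
\[
W(k)\to\infty,\qquad\frac{W(n)}{W(k)}\to\frac1b,\qquad\frac{W(H)}{W(k)}\le b^\theta+o(1).
\]
Hence \eqref{eq:margin} gives \(V_t\ge1+Z\) for \(T\ge T_0\). By Hoeffding's inequality and \eqref{eq:tail}, on this path
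\begin{equation}
\PP(V_t\le0)\le e^{-c\sqrt n}\le Ck^{-2}.
\label{eq:path}
\end{equation}

(i) Take \(H=t\), so that \(R=0\).

(ii) Take \(T=T_E\), \(H=\lceil T^4\rceil\) and \(t\ge H\). Now \(R\) is centred, and the absolute autocovariances of \(F_{E_t}\psi\) sum to at most \(CT\). By \eqref{eq:tail},
\[
\PP(R<-1)\le\EE R^2\le CTH^{-1/2}\le C/T\le C\bar s.
\]
The age is below \(\flog{\theta}T\) with probability at most \(\bar s\flog{\theta}T\). On the remaining paths apply \eqref{eq:path} with \(k=\min\{\tau_t,H\}\). They contribute at most \(C\bar s\sum_kk^{-2}+CH^{-2}\le C\bar s\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Write \(r:=r(\lambda)\), so that \(r\ge1>\lambda_i\), and let \(|D|\) denote the mass of a measure \(D\). Take the Jordan decomposition
\[
(r-\lambda_2)F_2-(r-\lambda_1)F_1=D_+-D_-,
\]
and let \(D_0\) be the minimum of the two measures on the left. Every measurable \(\phi:\cY\to[0,1]\) satisfies
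\[
\lambda_1F_1(1-\phi)+\lambda_2F_2\phi\ge r\,(F_2\phi-F_1\phi).
\]
This is the definition of \(r\) if the right side is positive, and is trivial otherwise. It says that \((D_+-D_-)\phi\le\lambda_1\), so \(|D_+|\le\lambda_1\). Since \(|D_+|-|D_-|=\lambda_1-\lambda_2\), the number \(s:=\lambda_1-|D_+|\ge0\) also equals \(\lambda_2-|D_-|\). We have
\[
F_1=\frac{D_0+D_-}{r-\lambda_1},\qquad F_2=\frac{D_0+D_+}{r-\lambda_2},
\]
and we define the probability laws
\[
G_1:=\frac{D_++sF_1}{\lambda_1},\qquad G_2:=\frac{D_-+sF_1}{\lambda_2}.
\]
Then \(dG_i/dF_i\le C(1+dF_{i'}/dF_i)\), so \(\KL(F_{i'}\|F_i)<\infty\) implies \(\KL(G_i\|F_i)<\infty\).

These formulas write each of the four laws \(P\) as a mixture \(\sum_zq_z(P)\,D_z/|D_z|\), where \(z\) runs over those of \(0,+,-\) for which \(D_z\ne0\). The identity
\[
\lambda_1G_1-\lambda_2G_2=(r-\lambda_2)F_2-(r-\lambda_1)F_1
\]
holds coefficient by coefficient. Let \(\omega=(\omega_{j,z})\) consist of independent draws \(\omega_{j,z}\sim D_z/|D_z|\), and put
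\[
\bar f_j(P):=\sum_zq_z(P)f_j(\omega_{j,z}).
\]
The identity between the coefficients gives~(i). For~(ii), draw \(z_j\sim q(P_j)\) independently of each other and of \(\omega\), and set \(y_j:=\omega_{j,z_j}\). These are independent with laws \(P_j\). Given \(\omega\), Lemma~\ref{lem:signs}(i) applies, with \(q\) the smallest positive coefficient \(q_z(P)\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oscillation}]
Suppose that such numbers exist, and put \(u_l:=\log X_l\). For \(m\le l\le L-a\), define \(b\) by \(b^{1+a/m}=X_{l+a}/X_{l-m}\). Then
\[
X_l\ge bX_{l-m}\bigl(p\,b^{a/m}+r/b\bigr)\ge\Lambda X_{l+a}^{m/(a+m)}X_{l-m}^{a/(a+m)}.
\]
With \(J_l:=m\sum_{j=0}^{a-1}u_{l+j}-a\sum_{j=1}^{m}u_{l-j}\), this reads
\[
J_l-J_{l+1}=(a+m)u_l-mu_{l+a}-au_{l-m}\ge(a+m)\log\Lambda>0.
\]
On the other hand, \(u_{l+a}\le u_l+\log(1/p)\) and \(u_{l-m}\le u_l+\log(1/r)\). Since \(a\) and \(m\) are coprime, both \(1\) and \(-1\) are finite sums of steps \(+a\) and \(-m\). Hence \(|u_{l+1}-u_l|\le C\) whenever \(l\) is at distance at least \(C\) from \(0\) and \(L\), with \(C\) depending only on \(a,m,p,r\). The coefficients in \(J_l\) sum to zero, so \(J_l\) is bounded away from the two ends, uniformly in \(L\). For large \(L\) it cannot decrease by a fixed amount at every step.
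\end{proof}

\end{document}
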